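\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{The Pointwise Minimax Rate for One-Factor Copula Densities with Proxies, when the Links May Roughen in the Latent Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

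\begin{abstract}
In a one-factor copula model, the density of $K$ variables can be estimated with the help of a proxy for the latent factor computed from $d\ge K$ variables. Ghanbari, Krupskiy, Tafakori and Wang (2025) stated the error bound $n^{-p/(2p+2)}+\sqrt{\ln n/d}$ for such an estimator. Since the $K$ variables alone determine the target, it is not clear that a term in $d$ is needed. We settle this for uniformly stochastically increasing links whose derivatives of order $l\le p$ grow at most like $\min(v,1-v)^{-l}$ in the tails of the latent variable $v$. For fixed $K,p\ge2$, a small enough monotonicity constant, large $n$ and every $d\ge K$, the minimax error at an interior point has exact order
\[
n^{-p/(2p+1)}+\min\big\{(n\sqrt d)^{-1/(K+2)},\ (d\ln n)^{-1/2}\big\},
\]
whether or not the margins are known. In this class the factor structure alone does not remove the curse of dimensionality, but additional variables do. Over a polynomial range of $d$, the proxy term can be improved by a factor $\ln n$ and by no more.
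\end{abstract}

\section{Introduction}
The one-factor copula model of \cite{KJ13} describes many variables through bivariate copulas that link each of them to one latent variable. \cite{KJ22} showed that, when the links are monotone and the variables are numerous, an average of the observed variables can serve as a proxy for the latent one. Smoothing against a ranked total score also has a long history in item response theory; see \cite{Douglas}.

\cite{GKTW} combined proxies with kernel estimation. They compute the proxy from $d$ variables, estimate $K$ of the links, and integrate their product to estimate the copula density $c_{1:K}$. Their links are stochastically increasing, bounded when the observed argument stays away from $0$ and $1$, and $p\ge2$ times differentiable on the \emph{open} unit square. For a sample of size $n$ they state
\begin{equation}\label{source}
\hat c_{1:K}(\bu)-c_{1:K}(\bu)=O_p\big(n^{-p/(2p+2)}+\sqrt{\ln n/d}\,\big).
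\end{equation}

Other structured density models avoid the curse of dimensionality without any additional variables. This was shown by \cite{NC} for simplified vines, and by \cite{VL} and \cite{CKT} for finite mixtures of product densities. Moreover, $c_{1:K}$ is the density of $K$ observed variables, so it can be estimated without recovering the factor. One might therefore expect the second term in \eqref{source} to be an artefact of the method.

Lower bounds that involve the number of measurements are known when the target is the latent distribution itself. For binomial mixtures with $d$ trials, \cite{Vinayak} found a regime with Wasserstein rate $(d\ln n)^{-1/2}$, and \cite{LK} determined the pointwise rate for a smooth mixing density. For linear factor models with Gaussian noise, \cite{CD} obtained bounds, matching in some regimes, for the latent density and for the density of all the variables. In these works the measurement law is parametric, and the target is not a fixed observable margin.

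In this paper we determine the pointwise minimax rate for $c_{1:K}$, including logarithms, as a function of $n$ and $d$. We use a quantitative form of the conditions of \cite{GKTW}, in which each derivative of a link may cost one power of the distance from the latent variable to the boundary. For bounded $d$ the rate is $n^{-1/(K+2)}$ for every $p$, as for an unstructured Lipschitz density in dimension $K$. As $d$ grows, the rate passes through $(n\sqrt d)^{-1/(K+2)}$ and $(d\ln n)^{-1/2}$, and it ends at the univariate rate $n^{-p/(2p+1)}$. Thus both terms of \eqref{source} can be improved on this class, but the power $d^{-1/2}$ cannot.

Section~\ref{sec2} describes the model, the estimator and the main results. Section~\ref{sec3} constructs the models behind the lower bound, and Section~\ref{sec4} discusses limitations and open questions. All proofs are in the Appendix.

\section{Methodology}\label{sec2}

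\subsection{One-factor copula models}
Let $U_1,\dots,U_d$ and $V$ be uniform on $(0,1)$, with the $U_j$ independent given $V$. Let $c_j(\cdot,v)$ be the density of $U_j$ given $V=v$, so that $c_j$ is the $j$th linking copula density. Write $C_j(u|v)=\int_0^uc_j(t,v)\dd t$ and $m_j(v)=\E(U_j|V=v)$. We observe independent copies (rows) of $(X_1,\dots,X_d)$, where $U_j=F_j(X_j)$ and the marginal CDFs $F_j$ are continuous.

Fix integers $K\ge2$ and $p\ge2$, an interval $I=(u_{\min},u_{\max})$ with $0<u_{\min}<u_{\max}<1$, and a point $\bu=(u_1,\dots,u_K)\in I^K$. The target is
\[
c_{1:K}(\bu)=\int_0^1\prod_{j=1}^Kc_j(u_j,v)\,\dd v .
\]
The variables with $j>K$ are called auxiliary. We write $\rho(v)=\min(v,1-v)$ and $\sigma=d^{-1/2}$, and $K_0$ denotes an upper bound for the links on $I\times(0,1)$.

\subsection{Proposed non-parametric estimator}\label{est}
We use two fixed kernels.
\begin{itemize}
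\item C1: $k$ is Lipschitz, is supported on $[-1,1]$, has integral one, and has vanishing moments of orders $1,\dots,p-1$.
\item C2: $\kappa$ is an even probability density in the Schwartz class whose spectrum, that is, the support of its Fourier transform $\tilde\kappa$, lies in $[-1,1]$. One may take the normalized square of a real even Schwartz function with spectrum in $[-1/2,1/2]$.
\end{itemize}
To simplify notation we describe the estimator for $2n$ rows, with $n$ large. Half of them are reference rows, and the others are the main rows $i=1,\dots,n$.

\begin{itemize}
\item \textbf{Transforming the margins.} Let $\hat F_j$ be the empirical CDF of $X_j$, computed from the reference rows if $j\le K$ and from the main rows if $j>K$. Put $\hat U_j^{(i)}=\hat F_j(X_j^{(i)})$ and
\[
Y_{ij}(h)=h^{-1}k\big((\hat U_j^{(i)}-u_j)/h\big),\qquad 1\le j\le K .
\]

\item \textbf{Computing the proxy.} Take disjoint sets $J_1,J_2$ of $D=\lfloor(d-K)/2\rfloor$ auxiliary variables each. Let $\hat T_i=D^{-1}\sum_{j\in J_1}\hat U_j^{(i)}$, or $\hat T_i=0$ if $D=0$. The proxy is $\hat V_i=(\operatorname{rank}(\hat T_i)-1/2)/n$, with ties broken by index.

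\item \textbf{Few variables.} Here the proxy only selects bandwidths. Let
\[
b=(n\sqrt d)^{-1/(K+2)},\quad \tau_i=1+\rho(\hat V_i)/\sigma,\quad h_i=b\tau_i^{2/5},\quad H_i=b\tau_i^{2/3}.
\]
Combining two product kernels in the manner of \cite{Smolyak}, we set
\[
\hat c^{A}=\frac1n\sum_{i=1}^n\Big(\prod_{j=1}^KY_{ij}(H_i)+\sum_{j=1}^K\{Y_{ij}(h_i)-Y_{ij}(H_i)\}\prod_{l\le K,\,l\ne j}Y_{il}(H_i)\Big).
\]

\item \textbf{Many variables, central rows.} Let $t_0=\lceil n\sigma\ln^2n\rceil/n$. Order the rows with $t_0<\hat V_i<1-t_0$ by $\hat V_i$, and cut them into consecutive blocks $B$ of non-random sizes between $n\sigma$ and $3n\sigma$. With $\rho_B=\min_{i\in B}\rho(\hat V_i)$ and $h_B=n^{-1/(2p+1)}\rho_B^{p/(p+1)}$, set
\[
\hat c_{\rm mid}=\sum_B\frac{|B|}{n}\prod_{j=1}^K\Big(\frac1{|B|}\sum_{i\in B}Y_{ij}(h_B)\Big).
\]

\item \textbf{Many variables, tail rows.} On $\cE=\{i:\hat V_i<t_0\}$ we need blocks that are narrower than the error of the proxy. Their width is
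\[
\eps=(\beta d\ln n)^{-1/2},\qquad \beta=\min\{1/(2K+2),\,1/(4p+2)\}.
\]
We form them with a deconvolution kernel \citep{SC}, estimating the unknown noise variance from neighbouring rows as in \cite{Rice}. Let $\hat S_i=D^{-1}\sum_{j\in J_2}\hat U_j^{(i)}$, let $i'\neq i$ minimize $|\hat S_i-\hat S_{i'}|$, and put
\[
\hat s_i=\min\Big\{\frac14,\ \frac1{2D}\sum_{j\in J_2}(\hat U_j^{(i)}-\hat U_j^{(i')})^2\Big\}.
\]
With $Y_{i0}(\eps)=1$, define for $0\le j\le K$ and $x\in[-1,2]$
\begin{align*}
\hat\varphi_j(\xi)&=\frac1n\sum_{i\in\cE}Y_{ij}(\eps)\exp\Big(\ii\xi\hat S_i+\frac{\xi^2\hat s_i}{2D}\Big),\\
\hat G_j(x)&=\frac1{2\pi}\int_{-1}^x\!\int_{\mathbb R} e^{-\ii\xi z}\,\tilde\kappa(\eps\xi)\,\hat\varphi_j(\xi)\,\dd\xi\,\dd z .
\end{align*}
The functions $\hat G_j$ are real and continuous. Let $N=\lfloor t_0/\eps\rfloor-1$ and $x_l=\min\{x\in[-1,2]:\hat G_0(x)=l\eps\}$ for $0\le l\le N$. With $\Pi$ the projection onto $[0,K_0]$, set
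\[
\hat c_{\rm low}=\eps\sum_{l=1}^N\prod_{j=1}^K\Pi\Big(\frac{\hat G_j(x_l)-\hat G_j(x_{l-1})}{\eps}\Big),
\]
or $\hat c_{\rm low}=0$ if some $x_l$ does not exist. Define $\hat c_{\rm up}$ in the same way from $1-\hat V_i$ and $1-\hat S_i$, and put $\hat c^{B}=\hat c_{\rm low}+\hat c_{\rm mid}+\hat c_{\rm up}$.

\item \textbf{Final estimator.} If $b\le(d\ln n)^{-1/2}$, use $\hat c^A$. Otherwise keep only the first $\min\{d,\lfloor n^{2p/(2p+1)}\rfloor\}$ variables and compute $\hat c^B$ from them. In both cases, project the result onto $[0,K_0^K]$.
\end{itemize}

\subsection{Asymptotic properties}
Let $K_0>1$, $K_L>0$ and $0<\gamma\le1$.

\begin{assumption}\label{ass}
For $j=1,\dots,d$, the link $c_j$ is $p$ times continuously differentiable on $(0,1)^2$ and satisfies the following.
\begin{itemize}
\item[(a)] $C_j(u|v)$ is non-increasing in $v$, and $m_j(v')-m_j(v)\ge K_L(v'-v)$ for $v<v'$.
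\item[(b)] For $u\in I$, $0<v<1$ and $0\le\alpha_1+\alpha_2\le p$,
\[
|\partial_u^{\alpha_1}\partial_v^{\alpha_2}c_j(u,v)|\le K_0\,\rho(v)^{-\gamma\alpha_1-\alpha_2}.
\]
\end{itemize}
\end{assumption}
Denote the class of these models by $\mathcal C_d(\gamma)$. The main class is the largest one, $\mathcal C_d=\mathcal C_d(1)$.

\begin{remark}\label{rem1}
Since $m_j(v)=1-\int_0^1C_j(u|v)\dd u$, part (a) is the condition in Remark~2.1 of \cite{GKTW}. Part (b) with $\alpha_1=\alpha_2=0$ is the bound in their Theorem~2.1. The bounds on the derivatives are our addition. Without them the minimax risk does not tend to zero, as shown at the end of the Appendix. Growth conditions of this kind are usual for copulas; see \cite{OGV}. For suitable $K_0$ and $K_L$, the Gaussian and Frank links with a fixed positive parameter satisfy the assumption for every $\gamma$.
\end{remark}

The constants in $\lesssim$, $\gtrsim$ and $\asymp$, and the threshold implied by ``large $n$'', depend only on $K,p,K_0,K_L,\gamma,I,\bu$ and the kernels. They never depend on $d$ or on the model.

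\begin{proposition}\label{upper}
For large $n$ and every model in $\mathcal C_d$, the estimators of Section~\ref{est}, projected onto $[0,K_0^K]$, satisfy
\begin{itemize}
\item[(i)] $\E|\hat c^A-c_{1:K}(\bu)|\lesssim(n\sqrt d)^{-1/(K+2)}$ if $K\le d\le n^{2/(K+1)}$;
\item[(ii)] $\E|\hat c^B-c_{1:K}(\bu)|\lesssim n^{-p/(2p+1)}+(d\ln n)^{-1/2}$ if $n^{1/(K+1)}\le d\le n^{2p/(2p+1)}$.
\end{itemize}
\end{proposition}

\begin{proposition}\label{lower}
There is $K_L^*>0$, depending only on $K,p,K_0$, with the following property. If $K_L\le K_L^*$, then for large $n$ and all $d\ge K$, every estimator $\hat c$ based on $n$ rows satisfies
\[
\sup_{\mathcal C_d(\gamma)}\E|\hat c-c_{1:K}(\bu)|\gtrsim n^{-p/(2p+1)}+\min\big\{(n\sqrt d)^{-1/(\gamma K+2)},\,(d\ln n)^{-1/2}\big\}.
\]
This holds even if the margins are known and the links are restricted to be infinitely differentiable with values in $[1/2,3/2]$.
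\end{proposition}

\begin{theorem}\label{main}
Let $K,p\ge2$, $K_0>1$ and $0<K_L\le K_L^*$. For large $n$ and all $d\ge K$,
\[
\inf_{\hat c}\sup_{\mathcal C_d}\E|\hat c-c_{1:K}(\bu)|\asymp\psi_{n,d}:=n^{-p/(2p+1)}+\min\big\{(n\sqrt d)^{-1/(K+2)},\,(d\ln n)^{-1/2}\big\}.
\]
The infimum may be taken over all estimators based on $n$ rows with known margins, or only over those based on ranks.
\end{theorem}
The three results are proved in the Appendix.

\begin{remark}
Put $d_1=n^{2/(K+1)}(\ln n)^{-(K+2)/(K+1)}$ and $d_2=n^{2p/(2p+1)}/\ln n$. The theorem has three regimes:
\[
\psi_{n,d}\asymp\begin{cases}
(n\sqrt d)^{-1/(K+2)},&K\le d\le d_1,\\
(d\ln n)^{-1/2},&d_1\le d\le d_2,\\
n^{-p/(2p+1)},&d\ge d_2 .
\end{cases}
\]
In the first, the auxiliary variables multiply the effective sample size by $\sqrt d$. In the second, the optimal error is the proxy term of \eqref{source} divided by $\ln n$. The univariate rate is attainable if and only if $d\gtrsim d_2$.
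\end{remark}

\begin{remark}
The proxy term is not tied to the choice $\gamma=1$. Since $\mathcal C_d(\gamma)\subset\mathcal C_d$, the results above show that, for $K_L\le K_L^*$ and $d\ge n^{2/(\gamma K+1)}$, the minimax rate over $\mathcal C_d(\gamma)$ is $n^{-p/(2p+1)}+(d\ln n)^{-1/2}$. However small $\gamma>0$ is, the second term dominates over a polynomial range of $d$ once $\gamma K>1+1/p$.
\end{remark}

\section{Least favourable models}\label{sec3}
We construct two models that differ, up to negligible terms, only in an interaction of all $K$ variables. The interaction is produced by a part of the latent tail with probability of order $1/\omega$, where
\begin{equation}\label{omega}
\omega=A\max\big\{(n\sqrt d)^{1/(\gamma K+2)},\ \sqrt{d\ln n}\big\}
\end{equation}
and $A\ge4$ is a large constant.

\begin{enumerate}
\item \textbf{The latent scale.} Let $\br y=(1+y^2)^{1/2}$, $M_0(y)=1+y/\br y$ and $M=\kappa*M_0$. The function $M$ increases from $0$ to $2$, has spectrum in $[-1,1]$, and satisfies $M(y)+M(-y)=2$. Hence $\mu(x)=M(\omega x)/2$ is a probability density on $(-1,1)$. We use the coordinate $x$ defined by $v=\int_{-1}^x\mu$, and write $g^\circ=g-\int_{-1}^1 g\mu$ for a function $g$ of $x$.

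\item \textbf{The auxiliary links.} For a small constant $\theta>0$, both models have
\[
c_j(u,v)=1+\theta(2u-1)x^\circ,\qquad j>K .
\]

\item \textbf{The first $K$ links.} Let $\chi$ be infinitely differentiable and supported on $[-1,1]$, with $\chi(0)=1$ and $\int\chi=0$. Put $\chi_j(u)=\chi(\omega^\gamma(u-u_j))$, $\lambda=K+3$, and
\[
g_1(y)=\kappa(y)\cos\{(K-1)\lambda y\},\qquad g_j(y)=\kappa(y)\cos(\lambda y),\quad 2\le j\le K .
\]
The links are
\[
c_j^\pm(u,v)=1+\theta(2u-1)\{x+M(\omega x)\}^\circ+\theta e_j\,\chi_j(u)\,\{g_j(\omega x)\}^\circ,
\]
where $e_1=\pm1$ distinguishes the two models and $e_2=\dots=e_K=1$.
\end{enumerate}

The frequency of $g_1$ is the sum of the other $K-1$ frequencies. Therefore the product of all the $g_j$ has a non-oscillating part, which changes $c_{1:K}(\bu)$ by order $1/\omega$. This change is confined to a small box around $\bu$, where there are too few observations to detect it.

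Every shorter product containing $g_1$ oscillates in $x$ at a frequency of order $\omega\gtrsim\sqrt{d\ln n}$, which the auxiliary variables cannot resolve. High-frequency perturbations are classical in lower bounds for deconvolution \citep{Fan}. The role of $\mu$ is to place them within distance of order $1/\omega$ of $v=0$, where Assumption~\ref{ass}(b) allows constant amplitude, without creating low frequencies by a sharp cut-off.

\section{Discussion}\label{sec4}
Over the class $\mathcal C_d$, variables that do not appear in the target change the exponent of its minimax rate. This supports the proposal of \cite{GKTW} to use the whole data set for a low-dimensional margin, and Theorem~\ref{main} gives the exact size of the gain.

The lower bound is a worst-case statement. Its links depend on $n$ and $d$, and faster rates may hold for a particular model or a parametric family. The upper bound needs the derivative bounds in Assumption~\ref{ass}(b), which \cite{GKTW} do not impose. The estimator uses $p$ and $K_0$, and its constants were chosen for the proof, so we make no claim about moderate sample sizes. The following questions remain open here:
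\begin{itemize}
\item whether Proposition~\ref{lower} is sharp when $\gamma<1$ and $d<n^{2/(\gamma K+1)}$;
\item whether the rate can be attained adaptively, and what replaces it in models with several factors.
\end{itemize}

\section{Appendix}

\subsection{Preliminary results}
In this subsection and the next, the model belongs to $\mathcal C_d$, $n$ is large, and $d\le n^{2p/(2p+1)}$. The estimators depend only on ranks, so we take $X_j=U_j$. Let $V_i$ be the latent variable of row $i$, and write
\[
\rho_i=\rho(V_i),\quad f_j(v)=c_j(u_j,v),\quad f=\prod_{j=1}^Kf_j,\quad [x]_1=\min(x,1),\quad \delta=2\sqrt{\ln n/n}.
\]
Note that $\delta\le\sigma$ and $\E[\delta/\rho_i]_1\lesssim\delta\ln n\lesssim n^{-p/(2p+1)}$. Since $f$ is bounded, $\bar c=n^{-1}\sum_if(V_i)$ satisfies $\E|\bar c-c_{1:K}(\bu)|\lesssim n^{-1/2}$. It is therefore enough to compare the estimators with $\bar c$.

Assumption~\ref{ass}(b), applied separately when $|v-v'|$ is smaller or larger than $\rho(v)/2$, gives
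\begin{equation}\label{lip}
|f_j(v)-f_j(v')|\lesssim\big[|v-v'|/\rho(v)\big]_1 .
\end{equation}
For random variables $W_j\in[0,K_0]$ and any constants $a_j$, expanding the product about the means gives
\begin{equation}\label{prod}
\Big|\E\prod_{j=1}^KW_j-\prod_{j=1}^K\E W_j\Big|\lesssim\sum_{j=1}^K\operatorname{Var}W_j\le\sum_{j=1}^K\E(W_j-a_j)^2 .
\end{equation}

Let $T_i$ and $S_i$ be defined like $\hat T_i$ and $\hat S_i$, with $U_j^{(i)}$ in place of $\hat U_j^{(i)}$. Let $\cG$ be the $\sigma$-field generated by the reference rows, all the $V_i$ and all the auxiliary variables. Given $\cG$, the $U_j^{(i)}$ with $j\le K$ are independent with densities $c_j(\cdot,V_i)$.

Let $\Omega_0$ be the event that $\hat F_1,\dots,\hat F_K$ are uniformly within $\delta$ of the true CDFs. Let $\Omega_1\subset\Omega_0$ be the event that the same also holds for the other $\hat F_j$ and for the empirical CDFs of the $V_i$ and of the $T_i$. By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart}, each requirement fails with probability at most $2e^{-2n\delta^2}=2n^{-8}$. Because of the final projection, events of probability $O(1/n)$ can be ignored.

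Fix $h_*>0$ such that $[u_j-2h_*,u_j+2h_*]\subset I$ for all $j\le K$, and put $y_{ij}(h)=\E\{Y_{ij}(h)|\cG\}$. This is a function of $h$, $V_i$ and the reference rows.

\begin{lemma}\label{kernel}
On $\Omega_0$, for all $h\in[\delta,h_*]$, we have $\E\{|Y_{ij}(h)|\,|\cG\}\lesssim1$, $\E\{Y_{ij}(h)^2|\cG\}\lesssim1/h$ and
\[
|y_{ij}(h)-f_j(V_i)|\lesssim[h/\rho_i]_1^p+[\delta/\rho_i]_1+e(h),
\]
where $e(h)\ge0$ depends only on the reference rows and $\E e(h)\lesssim(nh)^{-1/2}$.
\end{lemma}

\noindent\textbf{Proof.} Put $a_j(x)=\hat F_j(x)-x$ and $\tilde u_j=u_j-a_j(u_j)$. On $\Omega_0$, the functions
\[
h^{-1}k\big((\hat F_j(x)-u_j)/h\big)\qquad\text{and}\qquad h^{-1}k\big((x-\tilde u_j)/h\big)
\]
are $O(1/h)$ and vanish unless $|x-u_j|\le2h$, in which case $c_j(x,v)\le K_0$. This gives the two moment bounds. Since $k$ is Lipschitz, the $L^1$ distance between the two functions is at most a constant times
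\[
e(h)=h^{-2}\sum_{l=1}^K\int_{|x-u_l|\le2h}|a_l(x)-a_l(u_l)|\,\dd x .
\]
The increment in the integrand is centred and has variance at most $2h/n$, which bounds $\E e(h)$. By C1, Taylor's formula and Assumption~\ref{ass}(b), the integral of the second function against $c_j(\cdot,V_i)$ is $c_j(\tilde u_j,V_i)+O([h/\rho_i]_1^p)$. Finally, $|c_j(\tilde u_j,V_i)-f_j(V_i)|\lesssim[\delta/\rho_i]_1$. \hfill$\Box$

\begin{lemma}\label{proxy}
There are random variables $Z_i\ge0$ with $\PP(Z_i\ge z|V_i)\le2e^{-z^2/2}$ for $z\ge0$, such that $|\hat V_i-V_i|\lesssim\sigma(1+Z_i)$ on $\Omega_1$.
\end{lemma}

\noindent\textbf{Proof.} If $d<2K+2$, take $Z_i=0$. Otherwise $D\ge d/4$. Put $\bar m=D^{-1}\sum_{j\in J_1}m_j$ and $Z_i=|T_i-\bar m(V_i)|/\sigma$. The tail bound is Hoeffding's inequality.

Let $q(t)$ be the length of $\{v:\bar m(v)\le t\}$. By Assumption~\ref{ass}(a), $q$ is Lipschitz with constant $1/K_L$, and $q(\bar m(v))=v$. The CDF $F_T$ of $T_i$ therefore satisfies
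\[
|F_T(t)-q(t)|\le\int_0^1\PP\big(\sigma Z_i\ge|t-\bar m(v)|\,\big|V_i=v\big)\dd v\le2\int_0^1e^{-K_L^2(q(t)-v)^2/(2\sigma^2)}\dd v\lesssim\sigma .
\]
On $\Omega_1$ we have $|\hat T_i-T_i|\le\delta$ for all $i$. Hence $\operatorname{rank}(\hat T_i)/n$ lies between $F_T(T_i-3\delta)-\delta$ and $F_T(T_i+2\delta)+\delta$. It follows that $|\hat V_i-q(T_i)|\lesssim\sigma$, while $|q(T_i)-V_i|\le\sigma Z_i/K_L$. \hfill$\Box$

\subsection{Proof of Proposition \ref{upper}}

\textbf{Proof of part (i).} The condition on $d$ gives $n^{-1/3}\le n^{-1/(K+1)}\le b\le\sigma$. Hence $\delta\le h_i\le H_i\le2b^{1/3}\le h_*$, and Lemma~\ref{kernel} applies. The $\hat V_i$ are a permutation of a regular grid, so on $\Omega_1$
\[
\operatorname{Var}(\hat c^A|\cG)\lesssim\frac1{n^2}\sum_i\frac1{h_iH_i^{K-1}}\le\frac1{n^2b^K}\sum_i\tau_i^{-16/15}\lesssim\frac{\sigma}{nb^K}=b^2 .
\]

Expand $f(V_i)=\prod_jf_j(V_i)$ to first order about the point $(y_{ij}(H_i))_{j\le K}$. This shows that the conditional mean of the $i$th summand of $\hat c^A$ differs from $f(V_i)$ by at most a constant times
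\begin{multline*}
\max_j|y_{ij}(h_i)-f_j(V_i)|+\max_j|y_{ij}(H_i)-f_j(V_i)|^2\\
\lesssim[h_i/\rho_i]_1^2+[H_i/\rho_i]_1^4+[\delta/\rho_i]_1+e(h_i)+e(H_i).
\end{multline*}
Here we used $p\ge2$ and the boundedness of the $y_{ij}$. Up to order, the list of bandwidths is non-random. The average over $i$ of the last three terms thus has expectation $\lesssim\delta\ln n+(nb)^{-1/2}\lesssim b$.

By Lemma~\ref{proxy}, $\tau_i\lesssim(1+Z_i)(1+\rho_i/\sigma)$ on $\Omega_1$, and $Z_i$ has bounded conditional moments. The expectation on $\Omega_1$ of the first two terms is therefore at most a constant times
\[
\int_0^\sigma[b/t]_1^2\,\dd t+\int_\sigma^\infty\Big\{\Big(\frac b\sigma\Big)^2\Big(\frac t\sigma\Big)^{-6/5}+\Big(\frac b\sigma\Big)^4\Big(\frac t\sigma\Big)^{-4/3}\Big\}\dd t\lesssim b+\frac{b^2}\sigma\lesssim b .
\]
This proves part (i). \hfill$\Box$

\bigskip\noindent
\textbf{Proof of part (ii).} The conditions on $d$ and the choice of $\beta$ give
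\begin{equation}\label{slack}
\sigma\le n^{-\beta},\qquad n^{-1/2}\le\sigma n^{-\beta},\qquad D\ge d/4 .
\end{equation}
In particular, $t_0\to0$ and $\delta\ln n\le\eps\le h_*$. Also $h_B\in[\delta,h_*]$, because $\rho_B\ge\sigma\ge n^{-p/(2p+1)}$ and $(p^2+p+1)/\{(p+1)(2p+1)\}<1/2$.

\medskip\noindent\emph{Step 1: the noise variance.} Put
\[
m(v)=\frac1D\sum_{j\in J_2}m_j(v),\qquad s(v)=\frac1D\sum_{j\in J_2}\operatorname{Var}(U_j|V=v)\le\frac14 .
\]
The functions $u^2$ and $2u-u^2$ increase on $[0,1]$. By Assumption~\ref{ass}(a), the increment of $\E(U_j^2|V=v)$ over an interval therefore lies between zero and twice the increment of $m_j$. The same is true of $m_j^2$. Hence $|s(v)-s(v')|\le2|m(v)-m(v')|$. Since all the $m_j$ increase, we also have $D^{-1}\sum_{j\in J_2}\{m_j(v)-m_j(v')\}^2\le|m(v)-m(v')|$. For $i\ne l$, the statistic $Q_{il}=(2D)^{-1}\sum_{j\in J_2}(U_j^{(i)}-U_j^{(l)})^2$ thus satisfies
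\[
|\E(Q_{il}|V_i,V_l)-s(V_i)|\le2|m(V_i)-m(V_l)| .
\]

Let $\Omega_2\subset\Omega_1$ be the event on which, in addition, all of
\[
\sigma Z_i,\qquad|S_i-m(V_i)|,\qquad|Q_{il}-\E(Q_{il}|V_i,V_l)|
\]
are at most $4\sigma\sqrt{\ln n}$. Then $\Omega_2\in\cG$, and $\PP(\Omega_2^c)\lesssim1/n$ by Hoeffding's inequality. Replacing $U$ by $\hat U$ changes $S_i$ and $Q_{il}$ by at most $2\delta$. With $\eta$ a large enough constant multiple of $\sigma\sqrt{\ln n}$, we obtain on $\Omega_2$
\begin{equation}\label{eta}
|\hat V_i-V_i|\le\eta,\qquad|\hat s_i-s(V_i)|\le\eta+2|\hat S_i-\hat S_{i'}| .
\end{equation}
Distances to nearest neighbours in $[0,1]$ satisfy $\sum_i|\hat S_i-\hat S_{i'}|\le2$. Note also that $\eta=o(t_0)$ and $\eta^2/t_0\lesssim\eps$.

\medskip\noindent\emph{Step 2: the central rows.} We work on $\Omega_2$. Within a block $B$, the $V_i$ differ by $O(\eta)$, and $\rho_i\asymp\rho_B$. For fixed $a\geq0$, we have $\sum_B(|B|/n)\rho_B^{-a}\lesssim\int_{t_0}^{1/2}t^{-a}\dd t$.

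Given $\cG$, the averages in $\hat c_{\rm mid}$ are independent over $j$ and $B$. Their means are bounded, and their variances are $\lesssim(|B|h_B)^{-1}\le1$. Consequently
\[
\operatorname{Var}(\hat c_{\rm mid}|\cG)\lesssim\frac1n\sum_B\frac{|B|}{nh_B}\lesssim n^{-2p/(2p+1)} .
\]
Apply Lemma~\ref{kernel}, and then \eqref{lip} and \eqref{prod} to a row drawn uniformly from $B$. This gives
\[
\Big|\E(\hat c_{\rm mid}|\cG)-\frac1n\sum_B\sum_{i\in B}f(V_i)\Big|\lesssim\sum_B\frac{|B|}n\Big\{\Big(\frac{h_B}{\rho_B}\Big)^p+\frac\delta{\rho_B}+e(h_B)+\frac{\eta^2}{\rho_B^2}\Big\}.
\]
Both $(h_B/\rho_B)^p$ and $\E e(h_B)$ are $\lesssim n^{-p/(2p+1)}\rho_B^{-p/(p+1)}$. So the right side has expectation $\lesssim n^{-p/(2p+1)}+\delta\ln n+\eta^2/t_0\lesssim n^{-p/(2p+1)}+\eps$.

\medskip\noindent\emph{Step 3: deconvolution.} Write $y_{ij}=y_{ij}(\eps)$, with $y_{i0}=1$, and put $\varphi_j(\xi)=n^{-1}\sum_{i\in\cE}y_{ij}e^{\ii\xi m(V_i)}$. We claim that
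\begin{equation}\label{fourier}
\E\big\{|\hat\varphi_j(\xi)-\varphi_j(\xi)|1_{\Omega_2}\big\}\lesssim\sigma n^{-\beta/2}\ln^4n,\qquad|\xi|\le1/\eps .
\end{equation}
In this range $\xi^2/(2D)\le2\beta\ln n$, so the exponentials in $\hat\varphi_j$ have modulus at most $n^{\beta/2}$.

Define $\check\varphi_j$ like $\hat\varphi_j$, with $S_i$ and $s(V_i)$ in place of $\hat S_i$ and $\hat s_i$. By Lemma~\ref{kernel} and \eqref{eta}, on $\Omega_2$,
\[
\E\big\{|\hat\varphi_j(\xi)-\check\varphi_j(\xi)|\,\big|\cG\big\}\lesssim n^{\beta/2}\big\{t_0\delta/\eps+(t_0\eta+1/n)\ln n\big\}.
\]
Next condition only on the reference rows, the $V_i$ and the variables in $J_1$. These determine $\cE$, $\Omega_0$ and the $y_{ij}$. The summands of $\check\varphi_j(\xi)$ are now independent, and $Y_{ij}(\eps)$ is independent of $S_i$. On $\Omega_0$, the conditional standard deviation of $\check\varphi_j(\xi)$ is $\lesssim n^{\beta/2}\{t_0/(n\eps)\}^{1/2}$.

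Since $|\xi|/D\to0$ and the $U_j$ are bounded, expanding the logarithms of their conditional characteristic functions gives
\[
\E(e^{\ii\xi S_i}|V_i)=\exp\Big\{\ii\xi m(V_i)-\frac{\xi^2s(V_i)}{2D}+O\Big(\frac{|\xi|^3}{D^2}\Big)\Big\}.
\]
The conditional mean of $\check\varphi_j(\xi)$ is therefore $\varphi_j(\xi)+O(t_0\sigma\ln^{3/2}n)$ on $\Omega_0$. By \eqref{slack}, each of these three errors is within the bound \eqref{fourier}.

Let $\PP_\zeta$ and $\E_\zeta$ refer to a variable $\zeta$ with density $\kappa$, everything else being held fixed. Replacing $\hat\varphi_j$ by $\varphi_j$ in the definition of $\hat G_j$ yields
\[
G_j(x)=\frac1n\sum_{i\in\cE}y_{ij}\,\PP_\zeta\{-1<m(V_i)+\eps\zeta\le x\}.
\]
Let $\Delta=\max_j\sup_{x\in[-1,2]}|\hat G_j(x)-G_j(x)|$. Since $|\int_{-1}^xe^{-\ii\xi z}\dd z|\le\min(3,2/|\xi|)$, the bound \eqref{fourier} implies
\begin{equation}\label{Delta}
\E(\Delta1_{\Omega_2})\lesssim\sigma n^{-\beta/2}\ln^5n\lesssim\eps n^{-\beta/3}.
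\end{equation}

\medskip\noindent\emph{Step 4: the tail rows.} We compare $\hat c_{\rm low}$ with $\bar c_{\rm low}=n^{-1}\sum_{i\in\cE}f(V_i)$. Both lie in $[0,K_0^Kt_0]$. By \eqref{Delta} and Markov's inequality, the event $\Omega_2\cap\{\Delta>\eps/4\}$ contributes $\lesssim t_0n^{-\beta/3}\lesssim\eps$ to the expected difference. From now on we work on $\Omega_2\cap\{\Delta\le\eps/4\}$.

We have $\hat G_0(-1)=0$ and $\hat G_0(2)\ge t_0\PP_\zeta(|\zeta|<1/\eps)-\Delta\ge N\eps$. So the points $x_l$ exist and increase. Define
\[
w_{il}=\PP_\zeta\{x_{l-1}<m(V_i)+\eps\zeta\le x_l\},\quad\pi_l=\frac1n\sum_{i\in\cE}w_{il},\quad\bar f_{jl}=\frac1{n\pi_l}\sum_{i\in\cE}w_{il}f_j(V_i).
\]
Then $|\pi_l-\eps|\le2\Delta$, $\bar f_{jl}\in[0,K_0]$, $\sum_lw_{il}\le1$ and $t_0-\sum_l\pi_l\le3\eps$. Moreover, $G_j(x_l)-G_j(x_{l-1})=n^{-1}\sum_{i\in\cE}w_{il}y_{ij}$. It follows that
\[
\Big|\hat c_{\rm low}-\sum_l\pi_l\prod_j\bar f_{jl}\Big|\lesssim N\Delta+\frac1n\sum_{i\in\cE}\sum_{j=1}^K|y_{ij}-f_j(V_i)| .
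\]
We have $N\lesssim\ln^3n$ and $\E[\eps/\rho_i]_1^2\lesssim\eps$. By \eqref{Delta} and Lemma~\ref{kernel}, the right side has expectation $\lesssim\eps+\delta\ln n+t_0(n\eps)^{-1/2}\lesssim\eps$ on $\Omega_2$.

Now apply \eqref{prod} with the weights $w_{il}/(n\pi_l)$ and the constants $f_j(l\eps)$, and use \eqref{lip}:
\begin{equation}\label{strat}
\Big|\sum_l\pi_l\prod_j\bar f_{jl}-\bar c_{\rm low}\Big|\lesssim\eps+\frac1n\sum_{i\in\cE}\sum_lw_{il}\big[|V_i-l\eps|/\rho_i\big]_1^2 .
\end{equation}
To bound the last sum, let $\Lambda(x)=n^{-1}\#\{i\in\cE:m(V_i)\le x\}$. By Assumption~\ref{ass}(a) and the definition of $\Omega_1$, we have $|\Lambda(x)-\Lambda(x')|\le|x-x'|/K_L+2\delta$. Since $\Lambda(-1)=0$ and $G_0(x)=\E_\zeta\{\Lambda(x-\eps\zeta)-\Lambda(-1-\eps\zeta)\}$, this gives $|G_0-\Lambda|\lesssim\eps$. Since $G_0$ is monotone, $|G_0-l\eps|\le2\eps$ on $(x_{l-1},x_l]$. Hence
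\[
m(V_i)+\eps\zeta\in(x_{l-1},x_l]\quad\Longrightarrow\quad|\Lambda(m(V_i))-l\eps|\lesssim\eps(1+|\zeta|).
\]

By \eqref{eta}, $\cE$ contains every row with $V_i<t_0-\eta$ and no row with $V_i>t_0+\eta$. For $i\in\cE$, the difference $|\Lambda(m(V_i))-V_i|$ is thus at most $\delta$ if $V_i<t_0-\eta$. Otherwise it is at most $2\eta+\delta$, and then $\rho_i\ge t_0/2$. Therefore
\[
\sum_lw_{il}\big[|V_i-l\eps|/\rho_i\big]_1^2\lesssim[\eps/\rho_i]_1^2\,\E_\zeta(1+|\zeta|)^2+\eta^2/t_0^2,
\]
and the right side of \eqref{strat} contributes $\lesssim\eps+\eta^2/t_0\lesssim\eps$ in expectation.

We have shown that $\E\{|\hat c_{\rm low}-\bar c_{\rm low}|1_{\Omega_2}\}\lesssim\eps$. The same argument, with $1-V_i$ and $1-m(1-\cdot)$ in place of $V_i$ and $m$, applies to $\hat c_{\rm up}$. Together with Step~2, this proves part (ii). \hfill$\Box$

\subsection{Proofs of Proposition \ref{lower} and Theorem \ref{main}}

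\textbf{Proof of Proposition \ref{lower}.} We use Le Cam's two-point bound \citep[Chapter~2]{Tsy}. If two densities of one row satisfy $\int(\sqrt{P_+}-\sqrt{P_-})^2\le1/(4n)$, then the laws of $n$ rows are within $1/2$ in total variation. Under one of them, any estimator then has expected error at least a quarter of the difference between the two targets.

Steps 1--4 concern the models of Section~\ref{sec3}. Put $r=\max(p,2K+4)$. Since $\omega\ge n^{1/(K+2)}$, we have $\omega^{-r}\le n^{-2}$. The implied constants in these steps do not depend on $A$.

\medskip\noindent\emph{Step 1: the models belong to the class.} We have $M_0'(y)=\br y^{-3}$ and $\br y/(2\br t)\le\br{y-t}\le2\br y\br t$. Hence $M'(y)\asymp\br y^{-3}$ and $|M^{(l)}(y)|\lesssim\br y^{-2-l}$ for each fixed $l\ge1$. It follows that $M(y)\asymp\br y^{-2}$ for $y\le0$, while $1\le M(y)\le2$ for $y\ge0$. With $\ell=\br{\omega x}/\omega\le\sqrt2$, we obtain
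\[
|\mu^{(l)}(x)|\lesssim\ell^{-l}\mu(x),\qquad v\lesssim\ell\mu(x)\le\ell .
\]

Since $\partial_v=\mu^{-1}\partial_x$, the derivative $\partial_v^lg$ of a function $g(x)$ is a linear combination of terms $\mu^{-l}g^{(l_0)}\prod_{t\ge1}(\mu^{(l_t)}/\mu)$ with $l_0+l_1+\dots=l$. Thus, at any point where $|g^{(l)}|\le a\ell^{-l}$ for $0\le l\le p$, we have $|\partial_v^lg|\lesssim av^{-l}$ for $0\le l\le p$.

This applies to $x^\circ$ and $\{x+M(\omega x)\}^\circ$ with $a\lesssim1$. The spectrum of $\kappa M$ lies in $[-2,2]$, so $\int_{\mathbb R}g_jM=0$, and the centring constant of $g_j(\omega x)$ is $O(\omega^{-r})$. The bound therefore also applies to $\{g_j(\omega x)\}^\circ$, with $a\lesssim\br{\omega x}^{-p}$. Since $\omega^{\gamma\alpha_1}\br{\omega x}^{-p}\le\ell^{-\gamma\alpha_1}\lesssim v^{-\gamma\alpha_1}$, all the links satisfy
\[
|\partial_u^{\alpha_1}\partial_v^{\alpha_2}(c_j-1)|\le C\theta v^{-\gamma\alpha_1-\alpha_2},\qquad\alpha_1+\alpha_2\le p,
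\]
where $C\ge4$ depends only on $K$ and $p$. Choose $\theta=\min(1,K_0-1)/(2C)$. Then Assumption~\ref{ass}(b) holds and $1/2\le c_j\le3/2$. For large $n$ the $\chi_j$ are supported in $I$, and each $c_j$ has uniform margins by construction.

For $j\le K$,
\[
\partial_xC_j(u|v)=-\theta u(1-u)\{1+\omega M'(\omega x)\}+\theta e_j\,\omega g_j'(\omega x)\int_0^u\chi_j .
\]
The last integral is $O(\omega^{-\gamma})$ and vanishes for $u\notin I$, and $|g_j'|\lesssim M'$. For large $n$ we get $\partial_xC_j(u|v)\le-\theta u(1-u)$, which also holds for $j>K$. Since $\dd x/\dd v=1/\mu\ge1$, we have $m_j'\ge\theta/6$. So Assumption~\ref{ass}(a) holds whenever $K_L\le K_L^*:=\theta/6$.

\medskip\noindent\emph{Step 2: the targets differ.} Let $\Gamma=M\prod_{j\le K}g_j$. Expand the products of the links and write $x=\omega^{-1}(\omega x)$. Uniformly in $\bw\in(0,1)^K$ and $x$,
\begin{multline}\label{expand}
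\mu(x)\Big\{\prod_{j\le K}c_j^+(w_j,v)-\prod_{j\le K}c_j^-(w_j,v)\Big\}\\
=\theta^K\Gamma(\omega x)\prod_{j\le K}\chi_j(w_j)+\sum_\nu\phi_\nu(\bw)\Gamma_\nu(\omega x)+O(\omega^{-r}).
\end{multline}
Here $|\phi_\nu|\lesssim1$, and the $\Gamma_\nu$ form a fixed finite family of Schwartz functions
\[
y^{l}M(y)^{l'}\prod_{j\in J}g_j(y),\qquad1\in J\subsetneq\{1,\dots,K\},\quad l\le K,\quad l'+|J|\le K+1 .
\]
The spectrum of $y^lM^{l'}\kappa^{|J|}$ lies in $[-K-1,K+1]$. The product of the cosines indexed by $J$ contains only frequencies of modulus at least $(K-1)\lambda-(K-2)\lambda=K+3$. Thus every $\Gamma_\nu$ has compact spectrum disjoint from $(-2,2)$, and in particular $\int_{\mathbb R}\Gamma_\nu=0$.

The function $\cos\{(K-1)\lambda y\}\cos^{K-1}(\lambda y)$ has constant term $2^{1-K}$, and its other frequencies are non-zero multiples of $\lambda$. Hence $\int_{\mathbb R}\Gamma=2^{1-K}\int_{\mathbb R}M\kappa^K>0$. Integrating \eqref{expand} over $x\in(-1,1)$ at $\bw=\bu$ gives
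\begin{equation}\label{gap}
c^+_{1:K}(\bu)-c^-_{1:K}(\bu)=\frac{\theta^K}{\omega}\int_{\mathbb R}\Gamma+O(\omega^{-r})\gtrsim\frac1\omega .
\end{equation}

\medskip\noindent\emph{Step 3: the lower interactions are invisible.} Given $x$, the auxiliary variables have density $L_x(\bz)=\prod_{j>K}\{1+\theta(2z_j-1)x^\circ\}$. The ratio $\partial_x^lL_x/L_x$ is $l!$ times the $l$th elementary symmetric polynomial in the scores $\theta(2z_j-1)/\{1+\theta(2z_j-1)x^\circ\}$. Under $L_x$ these scores are independent, centred and bounded by one. The monomials are thus orthogonal, and
\[
\|\partial_x^lL_x\|_1\le l!\binom dl^{1/2}\le(ld)^{l/2}.
\]
Let $l_*=\lceil2\log_2n\rceil\le4\ln n$. By \eqref{omega}, $\omega^{-l}\|\partial_x^lL_x\|_1\le2^{-l}$ for $l\le l_*$.

Let $\Gamma_\nu^{[l]}$ be the $l$th Schwartz primitive of $\Gamma_\nu$. Up to a unimodular constant, its Fourier transform is $\xi^{-l}\tilde\Gamma_\nu(\xi)$. This has a fixed compact support on which $|\xi|\ge2$, so its first $r$ derivatives are bounded uniformly in $l$. Hence $|\Gamma_\nu^{[l]}(y)|\lesssim\br y^{-r}$ uniformly in $l$. Integrating by parts $l_*$ times, we find
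\begin{equation}\label{highpass}
\Big\|\int_{-1}^1\Gamma_\nu(\omega x)L_x\,\dd x\Big\|_1\lesssim\sum_{l<l_*}2^{-l}\big\{|\Gamma_\nu^{[l+1]}(\omega)|+|\Gamma_\nu^{[l+1]}(-\omega)|\big\}+2^{-l_*}\lesssim n^{-2}.
\end{equation}

Let $P_\pm(\bw,\bz)$ be the densities of one row. By \eqref{expand} and \eqref{highpass}, $P_+-P_-=R_1+R_2$, where
\[
R_1(\bw,\bz)=\theta^K\prod_{j\le K}\chi_j(w_j)\int_{-1}^1\Gamma(\omega x)L_x(\bz)\,\dd x,\qquad\|R_2\|_1\lesssim n^{-2}.
\]

\medskip\noindent\emph{Step 4: the full interaction is too rare.} Let $Q=\int_{-1}^1 L_x\,\mu(x)\dd x$, so that $P_\pm\ge2^{-K}Q$. If $|x-x'|\le\sigma$, then
\[
\int L_x^2/L_{x'}\le(1+2\theta^2\sigma^2)^d\le e .
\]
The set $I_x=[x-\sigma,x+\sigma]\cap(-1,1)$ has mass $\mu(I_x)\gtrsim\sigma\br{\omega x}^{-2}$. For $x\le0$ this holds because $\mu$ increases, and for $x\ge0$ because $\mu\ge1/2$ on $[0,1)$. Restricting the integral that defines $Q$ to $I_x$ and applying Jensen's inequality gives
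\[
\int L_x^2/Q\le e/\mu(I_x)\lesssim\br{\omega x}^2\sqrt d .
\]
By Minkowski's inequality and \eqref{omega},
\[
\int\frac{R_1^2}{P_++P_-}\lesssim\omega^{-\gamma K}\sqrt d\,\Big(\int_{-1}^1|\Gamma(\omega x)|\br{\omega x}\,\dd x\Big)^2\lesssim\frac{\sqrt d}{\omega^{\gamma K+2}}\le\frac1{A^2n}.
\]
Distinguishing the cases $|R_2|\le|R_1|$ and $|R_2|>|R_1|$, we obtain
\[
\int(\sqrt{P_+}-\sqrt{P_-})^2\le\int\frac{(P_+-P_-)^2}{P_++P_-}\le4\int\frac{R_1^2}{P_++P_-}+2\|R_2\|_1\le\frac1{4n}
\]
for a large constant $A$ and large $n$. With \eqref{gap}, this gives a lower bound of order $1/\omega$, which is the second term in the proposition.

\medskip\noindent\emph{Step 5: the univariate term.} Let $c_0(u,v)=1+\theta(2u-1)(2v-1)$ and $h=n^{-1/(2p+1)}$, and let $g$ be the Legendre polynomial of degree $K$ on $(0,1)$. Take $c_j=c_0$ for $j\ge3$, and
\[
c_1^\pm=c_0\pm\theta'h^p\chi\Big(\frac{u-u_1}h\Big)g(v),\qquad c_2=c_0+\theta'\chi\Big(\frac{u-u_2}{h_*}\Big)g(v).
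\]
For a small constant $\theta'>0$, these links take values in $[1/2,3/2]$, satisfy Assumption~\ref{ass}(b), and have $\partial_vC_j(u|v)\le-\theta u(1-u)$. Since $g$ is orthogonal to polynomials of degree less than $K$, the targets differ by
\[
2\theta'^2h^p\int_0^1g(v)^2\prod_{j=3}^Kc_0(u_j,v)\,\dd v\gtrsim h^p .
\]
Even if $V$ is observed, the squared Hellinger distance is at most a constant times $\theta'^2h^{2p+1}$. This is at most $1/(4n)$ for small $\theta'$, which gives the first term in the proposition. \hfill$\Box$

\medskip
If the factor $h^p$ is omitted in Step~5, the links remain smooth and bounded and still satisfy Assumption~\ref{ass}(a). As $h\to0$, the Hellinger distance tends to zero while the targets stay a fixed distance apart. This proves the claim about the derivative bounds in Remark~\ref{rem1}.

\bigskip\noindent
\textbf{Proof of Theorem \ref{main}.} The lower bound is Proposition~\ref{lower} with $\gamma=1$. For the upper bound, consider the final estimator of Section~\ref{est}, which uses only ranks. The inequality $b\le(d\ln n)^{-1/2}$ is equivalent to $d^{K+1}\le n^2(\ln n)^{-K-2}$. If it holds, Proposition~\ref{upper}(i) applies. If it fails, then $d\ge n^{1/(K+1)}$ for large $n$, and Proposition~\ref{upper}(ii) applies to the retained variables. When variables are discarded, the second term of that bound is $\lesssim n^{-p/(2p+1)}$. In every case the risk with $2n$ rows is $\lesssim\psi_{n,d}$. Since $\psi_{\lfloor n/2\rfloor,d}\lesssim\psi_{n,d}$, the theorem follows. \hfill$\Box$

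\end{document}
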